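# Near-Minimax Online Kernel Regression with a Majority of Symmetric Outliers and Arbitrary Fixed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online regression in a reproducing kernel Hilbert space when most responses may be outliers. The noise variables are assumed only to be independent and symmetric, with correntropy at least $\alpha$ at some scale $\sigma$. They need no moments, and $\alpha$ may be arbitrarily small. The inputs form an arbitrary sequence fixed in advance. We show that one pass of a randomized multi-scale form of online correntropy descent produces pseudo-responses whose noise has covariance $O(\sigma^2/\alpha^2)I$, up to a controlled remainder. This has three consequences. First, for a target of norm at most $R$, with $\alpha,\sigma,R$ known, the expected cumulative squared error over $T$ rounds is $O(\sigma R\sqrt T/\alpha+R^2\log^2T/\alpha^2)$. For $\alpha\le1/2$ and large $\alpha^2T$, this is capacity-independent minimax optimal up to logarithms in the second term. Second, in $d$-dimensional linear regression with a known signal bound, the error $O(\sigma^2d/\alpha^2)$ is attained in polynomial time once all leverage scores are below $\alpha^2$ by a polylogarithmic factor. The design need not be well spread. Third, for i.i.d. samples with regularity $r>0$ and capacity $s$ such that $2r+s>1$, the least squares rate $T^{-2r/(2r+s)}$ holds at a fixed $\sigma$.

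**Keywords:** correntropy; online algorithm; majority of outliers; concentration of measure; reproducing kernel Hilbert spaces

## 1. Introduction

Least squares regression loses its guarantees under impulsive noise. A widely used remedy is the maximum correntropy criterion (MCC) [1,2], which scores residuals through a Gaussian window so that gross errors have little effect. We consider the model

$$y_t=f_\rho(x_t)+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$

with inputs in a compact metric space $\mathcal X$ and an unknown target $f_\rho$.

Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$, let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$. Then $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le\|f\|_K$. The correntropy-induced loss at scale $\sigma$ is $\ell_\sigma(u,y)=\sigma^2(1-e^{-(u-y)^2/2\sigma^2})$, and $\ell'_\sigma$ denotes its derivative in $u$.

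Wang and Hu [3] analyzed the online algorithm

$$f_1=0,\qquad f_{t+1}=f_t-\eta\,\ell'_\sigma(f_t(x_t),y_t)K_{x_t}.\tag{2}$$

For i.i.d. samples with bounded responses and a target of regularity $r$, they obtained the rate $T^{-2r/(2r+1)}\log T$ when $\sigma\ge T^{(2r+5)/(8r+4)}$. Guo, Christmann and Shi [4] lowered this exponent. At such scales the loss is nearly quadratic on the whole range of the data. These theorems therefore do not establish the robustness, for instance to Cauchy noise, that motivates the method.

The difficulty is that the problem has two lengths: the noise scale, and the size $R$ of the target. A window at the noise scale mistakes a badly fitted region for outliers. A window as wide as the target lets the outliers in. A Huber-type loss does not settle the matter either. Its excess risk controls only $\min\{e^2,\sigma|e|\}$ for an error $e$, and the usual passage to $e^2$ costs a factor $R/\sigma$ or an assumption on the inputs.

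We ask whether an online gradient method can match the performance that least squares has under Gaussian noise, for every input sequence and every ratio $R/\sigma$, even when outliers are the majority. Proposition 1 below shows that no prescribed schedule of losses, scales and step sizes in (2) can do so. We therefore run several scales side by side.

Let $\Phi$ be the standard normal distribution function. A change of variables gives

$$\Phi\Big(\frac{u-y}{\sigma}\Big)-\frac12=\frac1{\sqrt{2\pi}}\int_\sigma^\infty\ell'_\omega(u,y)\,\frac{d\omega}{\omega^2}.\tag{3}$$

Thus averaging the correntropy gradient over all scales above $\sigma$ gives a bounded increasing score.

**Definition 1.** *Given $\sigma,R,\eta>0$, put $\sigma_j=2^j\sigma$ and let $J\ge0$ be the least integer with $\sigma_J\ge R$. Set $f_{j,1}=0$ for $0\le j\le J$, and $f_{J+1,t}=0$ for all $t$. In round $t$, let $\Pi_{j,t}$ be the projection of $\mathbb R$ onto the interval with center $f_{j,t}(x_t)$ and radius $2\sigma_j$, and output the pseudo-response*

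$$\tilde y_t=\Pi_{J+1,t}\circ\cdots\circ\Pi_{1,t}\big(f_{0,t}(x_t)\big).\tag{4}$$

*Then observe $y_t$ and update*

$$f_{j,t+1}=f_{j,t}-\eta\,\sigma_jS_{j,t}Z_{j,t}K_{x_t},\qquad0\le j\le J.\tag{5}$$

*Here $Z_{j,t}$ is exponential with mean one, and $S_{j,t}\in\{-1,1\}$ equals $1$ with probability $\frac14+\frac12\Phi\big((f_{j,t}(x_t)-y_t)/\sigma_j\big)$. All draws use fresh independent randomness.*

By (3), the mean of the step (5) is a constant multiple of the MCC step (2), averaged over a Pareto-distributed scale. Round $t$ needs at most $t$ kernel evaluations and $O((J+1)t)$ further operations.

The pseudo-responses can be passed to any least squares method. Our main example is the online algorithm of [5],

$$h_1=0,\qquad h_{t+1}=h_t-\gamma\,(h_t(x_t)-\tilde y_t)K_{x_t},\qquad0<\gamma\le1.\tag{6}$$

We prove that, apart from a controlled remainder, the pseudo-responses are as good as responses with Gaussian noise. The key step is to represent the fluctuations of the nonlinear recursion (5) as a Lipschitz function of independent Laplace variables, with constants that depend on neither the inputs nor the dimension.

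## 2. Preliminaries and Main Results

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Except in Theorem 4, the inputs $x_1,\dots,x_T$ are arbitrary and nonrandom. Put $m_t=f_\rho(x_t)$, $\mathbf m=(m_t)_{t\le T}$ and $\tilde{\mathbf y}=(\tilde y_t)_{t\le T}$.

**Assumption 1.** *The variables $\epsilon_t$ are independent and symmetric about zero, and for some $\sigma,\alpha>0$,*

$$\mathbb E\exp\{-\epsilon_t^2/2\sigma^2\}\ge\alpha,\qquad t=1,\dots,T.\tag{7}$$

The left side of (7) is the correntropy between $y_t$ and $m_t$. The noise laws may differ from round to round. If $\mathbb P(|\epsilon_t|\le\sigma)\ge p$, then (7) holds with $\alpha=p/\sqrt e$, however large the remaining errors are.

Define

$$\tau=\frac\sigma\alpha,\qquad\Lambda=\log(2^{J+1}T),\qquad\eta_*=\frac{\alpha}{3600\Lambda},\tag{8}$$

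$$\mathcal D=\frac{J+1}{\alpha}\inf_{\|f\|_K\le R}\Big\{\sum_{t=1}^T(f(x_t)-m_t)^2+\frac{\|f\|_K^2}{\eta}\Big\}.\tag{9}$$

If $\|f_\rho\|_K\le R$ and $\eta=\eta_*$, then $\mathcal D\le C\Lambda^2\|f_\rho\|_K^2/\alpha^2$, which grows only logarithmically with $T$.

**Theorem 1.** *Let Assumption 1 hold, let $f_\rho$ be any function, and let $0<\eta\le\eta_*$. Then $\tilde{\mathbf y}=\mathbf m+\xi+\Delta$, where $\mathbb E\xi=0$ and*

$$\mathbb E\,\xi\xi^\top\preceq196\,\tau^2I,\qquad\mathbb E|\Delta|^2\le C(\mathcal D+\sigma^2).\tag{10}$$

*Consequently, for every nonrandom linear map $\mathcal A$ from $\mathbb R^T$ to a Hilbert space and every element $h$ of that space,*

$$\mathbb E\|\mathcal A\tilde{\mathbf y}-h\|^2\le C\Big(\|\mathcal A\mathbf m-h\|^2+\tau^2\|\mathcal A\|_{HS}^2\Big)+C\|\mathcal A\|^2(\mathcal D+\sigma^2).\tag{11}$$

**Remark 1.** The first bracket in (11) is exactly the risk of $\mathcal A$ under independent $N(0,\tau^2)$ noise. The level $\tau$ is the right one for $\alpha\le1/2$, since Gaussian noise of variance $\tau^2-\sigma^2$ satisfies (7) with equality. Reductions of robust regression to least squares are classical for regular designs, through pseudo-observations [6] or local medians [7]. Theorem 1 is nonasymptotic and needs no nearby or repeated inputs.

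Our first application is to online prediction.

**Theorem 2.** *(i) Let Assumption 1 hold, $\|f_\rho\|_K\le R$, $T\ge2$ and $R/\sqrt T\le\sigma\le\alpha R\sqrt T$. Take $\eta=\eta_*$ and $\gamma=\min\{1,R/(\tau\sqrt T)\}$. Then*

$$\mathbb E\sum_{t=1}^T(h_t(x_t)-m_t)^2\le C\Big(\frac{\sigma R\sqrt T}{\alpha}+\frac{R^2\log^2T}{\alpha^2}\Big).\tag{12}$$

*(ii) Let $\sigma,R>0$, $\alpha\le1/2$ and $\alpha^2T\ge C$. Let $\mathcal X=\{0,\dots,T\}$ and $K(x,x')=\mathbf 1_{x=x'}$. For every rule, possibly randomized, that computes $\hat y_t$ from the inputs and $y_1,\dots,y_{t-1}$, there is an instance satisfying Assumption 1 and $\|f_\rho\|_K\le R$ on which*

$$\mathbb E\sum_{t=1}^T(\hat y_t-m_t)^2\ge c\min\Big\{R^2T,\ \frac{\sigma R\sqrt T}{\alpha}+\frac{R^2\log(\alpha^2T)}{\alpha^2}\Big\}.\tag{13}$$

The restriction on $\sigma$ in (i) loses nothing. A smaller $\sigma$ can be raised to $R/\sqrt T$, which preserves (7) and the order of the bound. For a larger $\sigma$, the zero predictor already satisfies (12).

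The next statement shows that a single recursion of type (2) is not enough.

**Proposition 1.** *Take the kernel of Theorem 2(ii) and $T\ge2$. Let $\chi_1,\dots,\chi_T:\mathbb R\to\mathbb R$ be any nonrandom functions, and let $f_1=0$ and $f_{t+1}=f_t-\chi_t(f_t(x_t)-y_t)K_{x_t}$. There is an instance with $\|f_\rho\|_K=R$ and independent symmetric noise satisfying $\mathbb P(\epsilon_t=0)\ge1/2$ on which*

$$\mathbb E\sum_{t=1}^T(f_t(x_t)-m_t)^2\ge cR^2T^{1/3}.$$

On all such instances, Theorem 2 gives $CR^2\log^2T$.

**Remark 2.** Chen, Koehler, Moitra and Yau [8] posed the problem of separating the range $R$ from the noise level for arbitrary inputs. Their algorithms allow asymmetric outliers and adaptively chosen inputs, which ours does not. They require an outlier rate below $1/2$ and use semidefinite programming. At a constant outlier rate, their fixed-design bound on the total squared error contains a term of order at least $R^2\sqrt T$. Pesme and Flammarion [9] treat a majority of outliers by online descent on the absolute loss, for Gaussian inputs in finite dimension.

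Next consider the linear model $\mathbf y=X\theta+\epsilon$, where $X\in\mathbb R^{T\times d}$ has rank $d$. Let $\mu$ be its largest leverage score, that is, the largest diagonal entry of $X(X^\top X)^{-1}X^\top$.

**Theorem 3.** *Let Assumption 1 hold and $|X\theta|\le B$, with $\alpha,\sigma,B$ known. Put $L=\lceil\log_2(2T(1+B/\sigma))\rceil$. If $\mu\le c\alpha^2/L^3$, there is a randomized estimator, computable in expected time polynomial in $T$ and $L$, such that*

$$\mathbb E|X(\hat\theta-\theta)|^2\le C\sigma^2d/\alpha^2.$$

*Conversely, for $\alpha\le1/2$ and every positive integer $n\le\min\{T,\alpha^{-2}\}$, there is a design with $d=1$ and $\mu=1/n$ on which every estimator has worst-case error at least $cB^2$, however small $\sigma$ is.*

**Remark 3.** The closest result is due to d'Orsi, Novikov and Steurer [10]. For independent symmetric noise with inlier probability $\alpha$, they obtain the same order of error with the Huber estimator, which needs neither $B$ nor $\alpha$. They assume that the design is well spread: no nonzero vector in its column span has most of its norm on $Cd/\alpha^2$ coordinates. Chen and d'Orsi [11] showed that some designs without this property admit no consistent estimator, and gave evidence that the property is hard to certify.

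The two design conditions are not nested. Ours can be checked directly, and it allows vectors supported on about $L^3/\alpha^2$ coordinates, with no factor $d$. As a condition on leverage it is sharp up to $L^3$.

Finally, we return to the i.i.d. setting of [3]. Let $\rho_{\mathcal X}$ be the input distribution, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_{\mathcal X}}$, and $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}$. The effective dimension is $\mathcal N(\lambda)=\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)$.

**Theorem 4.** *Let the pairs $(x_t,y_t)$ be i.i.d., and let Assumption 1 hold conditionally on the inputs. Suppose $f_\rho=L_K^rg$ with $r>0$ and $g\in L^2_{\rho_{\mathcal X}}$. Let $T=2n$, $R\ge\sqrt T\|g\|_\rho$, $0<\eta\le\eta_*$, $\lambda\ge1/n$ and $\gamma=1/(n\lambda)$. Then $\bar h=\frac1n\sum_{t=n+1}^{2n}h_t$ satisfies*

$$\mathbb E\|\bar h-f_\rho\|_\rho^2\le C\Big\{(r/e)^{2r}\|g\|_\rho^2\lambda^{2r}+\frac{\tau^2(1+\mathcal N(\lambda))}{T}+\frac{\Lambda\|g\|_\rho^2}{\alpha\eta\,T^{\min\{2r,1\}}}\Big\}.\tag{14}$$

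*In particular, suppose $\mathcal N(\lambda)=O(\lambda^{-s})$ with $0<s\le1$ and $2r+s>1$, and keep $\sigma,\alpha$ fixed. Then the choices $R=T$, $\eta=(\log T)^{-2}$ and $\lambda=T^{-1/(2r+s)}$ give*

$$\mathbb E\|\bar h-f_\rho\|_\rho^2=O\big(T^{-2r/(2r+s)}\big).$$

**Remark 4.** This is the usual least squares rate; see [12] for minimax lower bounds. The last choice of parameters uses no knowledge of the noise. If the noise is independent of the input, it works for every symmetric law and every fixed $\sigma>0$. The case $s=1$ always applies and gives the rate of [3], without the logarithm, for all $r>0$. The target may be unbounded.

Batch estimators under Cauchy-type noise are studied in [13–15]. Optimal rates for least squares under finitely many noise moments appear in [16], and in [17] for targets outside $\mathcal H_K$.

**Remark 5.** Several ingredients are known. Lemma 1 below is the classical energy inequality for least mean squares [18,19]. Formula (4) is a form of the interval rule of Lepski and of Goldenshluger and Nemirovski [20,21]. Lipschitz dependence on the driving noise was used for finite-dimensional stochastic approximation in [22]. Exponential step lengths appear, for another purpose, in [23]. The treatment of averaging follows [24,25]. To our knowledge, the representation in Lemma 2, its use in Proposition 2, and the resulting theorems are new.

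Our proofs need symmetric noise and inputs that do not react to past responses. In particular, they do not cover the asymmetric bounded noise allowed in [3]. We also leave open the logarithmic gap between (12) and (13).

## 3. Proofs of Main Results

We begin with a deterministic inequality.

**Lemma 1.** *Let $v_1=0$ and $v_{t+1}=v_t-\eta_t(v_t(x_t)-c_t)K_{x_t}$, with $\eta_t\in[0,1]$ and $c_t\in\mathbb R$. Then for every $n\le T$ and $f\in\mathcal H_K$,*

$$\|v_{n+1}\|_K^2+\sum_{t\le n}\eta_tv_t(x_t)^2\le\sum_{t\le n}\eta_tc_t^2,\tag{15}$$

$$\sum_{t\le n}\eta_t(v_t(x_t)-c_t)^2\le2\|f\|_K^2+4\sum_{t\le n}\eta_t(f(x_t)-c_t)^2.\tag{16}$$

**Proof.** Put $a=v_t(x_t)-f(x_t)$ and $b=c_t-f(x_t)$. Since $\eta_t^2K(x_t,x_t)\le\eta_t$,

$$\|v_{t+1}-f\|_K^2-\|v_t-f\|_K^2\le-2\eta_ta(a-b)+\eta_t(a-b)^2=\eta_t(b^2-a^2).$$

Summing with $f=0$ gives (15). Summing for general $f$ and using $(a-b)^2\le2a^2+2b^2$ gives (16). □

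Until the proof of Theorem 1, we fix a level $j\le J$ and work under the assumptions of that theorem. A standard Laplace variable has density $\frac12e^{-|w|}$.

The next lemma explains the randomization in (5). Although only a fraction of about $\alpha$ of the responses may be informative, the recursion can be rewritten so that it has a restoring force of order $\alpha$ in every round.

**Lemma 2.** *There are nonrandom functions $H_t:\mathbb R^2\to\mathbb R$ and independent standard Laplace variables $W_1,\dots,W_T$, on the probability space of the algorithm, such that*

$$S_{j,t}Z_{j,t}=H_t\Big(\frac{f_{j,t}(x_t)-m_t}{\sigma_j},\,W_t\Big).\tag{17}$$

*They have the following properties.*

*(a) $H_t(-z,-w)=-H_t(z,w)$.*

*(b) $H_t$ is 1-Lipschitz in $w$.*

*(c) $H_t$ is nondecreasing and 1-Lipschitz in $z$, and its difference quotients in $z$ on $[-1,1]$ are at least $\alpha/7$.*

*Moreover, $H_t$ depends only on $\sigma_j$ and the law of $\epsilon_t$, and $W_t$ is determined by the first $t$ rounds.*

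**Proof.** For $q\in[\frac14,\frac34]$, let $F_q$ be the distribution function equal to $(1-q)e^v$ for $v\le0$ and to $1-qe^{-v}$ for $v\ge0$. It is continuous and strictly increasing, and $F_{1/2}$ is the Laplace distribution function. With $U=F_{1/2}(w)$, define

$$Q(q,w)=F_q^{-1}(U)=\begin{cases}\log\dfrac{U}{1-q},&U\le1-q,\\[2mm]\log\dfrac{q}{1-U},&U\ge1-q.\end{cases}$$

This function is continuous and satisfies $Q(1-q,-w)=-Q(q,w)$. On each piece, $\partial_qQ\in[\frac43,4]$. Since $dU/dw=\min\{U,1-U\}$, we also have $\partial_wQ\in[0,1]$.

Put $q_t(z)=\frac14+\frac12\mathbb E\,\Phi(z-\epsilon_t/\sigma_j)$. Symmetry of $\epsilon_t$ gives $q_t(-z)=1-q_t(z)$ and

$$2\sqrt{2\pi}\,q_t'(z)=\mathbb E\,e^{-(z-\epsilon_t/\sigma_j)^2/2}=e^{-z^2/2}\,\mathbb E\Big[e^{-\epsilon_t^2/2\sigma_j^2}\cosh\frac{z\epsilon_t}{\sigma_j}\Big].$$

By (7) and $\sigma_j\ge\sigma$, this quantity lies in $[\alpha e^{-z^2/2},1]$. Set $H_t(z,w)=Q(q_t(z),w)$. Properties (a)–(c) follow, because

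$$\frac{4}{2\sqrt{2\pi}}<1,\qquad\frac43\cdot\frac{e^{-1/2}}{2\sqrt{2\pi}}>\frac17.$$

Now condition on all noise variables and draws of the first $t-1$ rounds. Then $S_{j,t}Z_{j,t}$ has distribution function $F_q$, with $q=q_t((f_{j,t}(x_t)-m_t)/\sigma_j)$. Hence

$$W_t=F_{1/2}^{-1}\big(F_q(S_{j,t}Z_{j,t})\big)$$

is standard Laplace and independent of the past, and (17) holds. □

We use $H_t$ to define a reference recursion that contains no signal. Let $[z]$ be the projection of $z$ onto $[-1,1]$, and set

$$\tilde H_t(z,w)=H_t([z],w)+z-[z].$$

This function satisfies (a) and (b), and all its difference quotients in $z$ lie in $[\alpha/7,1]$. For $w\in\mathbb R^T$ define

$$u_1^w=0,\qquad u_{t+1}^w=u_t^w-\eta\,\tilde H_t(u_t^w(x_t),w_t)K_{x_t}.\tag{18}$$

Write $u_{j,t}=u_t^W$, where $W=(W_1,\dots,W_T)$.

**Proposition 2.** *The vector $(u_{j,t}(x_t))_{t\le T}$ has mean zero and covariance at most $196\alpha^{-2}I$. For every $t$ and every real $k\ge1$,*

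$$\mathbb P\big(|u_{j,t}(x_t)|>k/2\big)\le4\exp\Big\{-\frac{k\alpha}{1200\eta}\Big\}\le4e^{-3k\Lambda}.\tag{19}$$

**Proof.** For $w,w'\in\mathbb R^T$, the difference $v_t=u_t^w-u_t^{w'}$ satisfies

$$v_{t+1}=v_t-\eta\big(A_tv_t(x_t)+B_t\big)K_{x_t},\qquad A_t\in[\alpha/7,1],\quad|B_t|\le|w_t-w_t'|.$$

Apply (15) with $\eta_t=\eta A_t$ and $c_t=-B_t/A_t$. Its right side is at most $7\eta|w-w'|^2/\alpha$. Therefore

$$\|v_t\|_K\le\sqrt{\frac{7\eta}{\alpha}}\,|w-w'|,\qquad\sum_{t=1}^Tv_t(x_t)^2\le\frac{49}{\alpha^2}|w-w'|^2.\tag{20}$$

The map $v\mapsto v-\eta A_tv(x_t)K_{x_t}$ has norm at most one, so also $\|v_t\|_K\le\eta|w-w'|_1$.

By (a) and induction, $u_t^{-w}=-u_t^w$. This gives mean zero. For a unit vector $a\in\mathbb R^T$, the function $w\mapsto\sum_ta_tu_t^w(x_t)$ is $(7/\alpha)$-Lipschitz by (20). Lemma A1(i) then gives the covariance bound.

The function $F(w)=u_t^w(x_t)$ is odd, so $\mathbb P(F(W)\le0)\ge1/2$. Apply Lemma A1(ii) to the set $\{F\le0\}$ and use the two bounds on $\|v_t\|_K$. For every $b>0$,

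$$\mathbb P\Big(F(W)>6\sqrt{7\eta b/\alpha}+9\eta b\Big)\le2e^{-b}.$$

For $b=k\alpha/(1200\eta)$, the threshold is at most $0.46\sqrt k+0.01k\le k/2$. Symmetry and $\eta\le\eta_*$ give (19). □

We now compare the actual recursion with the reference recursion. Put

$$b_{j,t}=f_{j,t}(x_t)-m_t-\sigma_ju_{j,t}(x_t).$$

**Lemma 3.** *On the event that $|u_{j,t}(x_t)|\le1/2$ for all $t$, every $f\in\mathcal H_K$ satisfies*

$$\sum_{t=1}^T\min\Big\{b_{j,t}^2,\frac{\sigma_j^2}{4}\Big\}\le\frac{28}{\alpha}\Big(\sum_{t=1}^T(f(x_t)-m_t)^2+\frac{\|f\|_K^2}{\eta}\Big).\tag{21}$$

**Proof.** On this event, $\tilde H_t$ can be replaced by $H_t$ in (18). Let $p_t=f_{j,t}-\sigma_ju_{j,t}$, so that $b_{j,t}=p_t(x_t)-m_t$. Writing $z=u_{j,t}(x_t)$, we obtain from (5) and (17)

$$p_{t+1}=p_t-\eta\sigma_j\big[H_t(z+b_{j,t}/\sigma_j,W_t)-H_t(z,W_t)\big]K_{x_t}=p_t-\eta A_tb_{j,t}K_{x_t},$$

where $A_t\in[0,1]$ by (c).

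The segment from $z$ to $z+b_{j,t}/\sigma_j$ meets $[-1,1]$ in a segment of length at least $\min\{|b_{j,t}|/\sigma_j,1/2\}$. Hence (c) also gives

$$A_tb_{j,t}^2\ge\frac\alpha7\min\{b_{j,t}^2,\sigma_j^2/4\}.$$

Now apply (16) with $\eta_t=\eta A_t$ and $c_t=m_t$. □

Each level thus controls the squared error truncated at its own scale. The projections in (4) remove the truncation.

**Proof of Theorem 1.** Set $\xi_t=\sigma u_{0,t}(x_t)$ and $\Delta=\tilde{\mathbf y}-\mathbf m-\xi$. The claims about $\xi$ follow from Proposition 2.

Let $\Omega$ be the event that $|u_{j,t}(x_t)|\le1/2$ for all $j\le J$ and $t\le T$. By (19) and a union bound, which needs no independence between levels,

$$\mathbb P(\Omega^c)\le4T(J+1)e^{-3\Lambda}\le4^{-J}T^{-2}.\tag{22}$$

Fix $f$ with $\|f\|_K\le R$, and put $d_t=f(x_t)-m_t$. Since $|\tilde y_t|\le4\sigma_J$ and $|f(x_t)|\le\sigma_J$, we always have

$$|\Delta_t|\le5\sigma_J+|d_t|+|\xi_t|.\tag{23}$$

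Work on $\Omega$, where $|\xi_t|\le\sigma/2$, and fix $t$. Call a level $j\le J$ *accurate* if $|b_{j,t}|\le\sigma_j/2$. Call level $J+1$ accurate if $|m_t|\le\sigma_{J+1}$. Every accurate level satisfies $|f_{j,t}(x_t)-m_t|\le\sigma_j$. In particular, its interval contains $m_t$, so its projection cannot increase the distance to $m_t$. There are three cases.

*Case 1: all levels are accurate.* Then $|f_{0,t}(x_t)-f_{j,t}(x_t)|\le2\sigma_j$ for every $j$, and no projection in (4) moves the point. Thus $\Delta_t=b_{0,t}$, and $\Delta_t^2=\min\{b_{0,t}^2,\sigma_0^2/4\}$.

*Case 2: the largest inaccurate level is $j\le J$.* After $\Pi_{j+1,t}$ is applied, the distance to $m_t$ is at most $3\sigma_{j+1}=6\sigma_j$. Later projections do not increase it. So $|\Delta_t|\le\frac{13}{2}\sigma_j$, and hence $\Delta_t^2\le169\min\{b_{j,t}^2,\sigma_j^2/4\}$.

*Case 3: level $J+1$ is inaccurate.* Then $|d_t|>\sigma_J$, and (23) gives $|\Delta_t|\le7|d_t|$.

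Summing over $t$ and using Lemma 3 at each level, we find that on $\Omega$

$$|\Delta|^2\le\frac{C(J+1)}{\alpha}\Big(\sum_td_t^2+\frac{\|f\|_K^2}{\eta}\Big).$$

On $\Omega^c$ we use (23). Integrating (19) gives $\mathbb E\xi_t^4\le C\sigma^4$. By Cauchy–Schwarz and (22),

$$\mathbb E\big[|\Delta|^2\mathbf 1_{\Omega^c}\big]\le75\,T\sigma_J^2\,\mathbb P(\Omega^c)+3\sum_td_t^2+CT\sigma^2\,\mathbb P(\Omega^c)^{1/2}\le3\sum_td_t^2+C\sigma^2.$$

Taking the infimum over $f$ proves (10). Finally, $\mathbb E\|\mathcal A\xi\|^2\le196\tau^2\|\mathcal A\|_{HS}^2$ and $\|\mathcal A\Delta\|\le\|\mathcal A\||\Delta|$, which gives (11). □

**Proof of Theorem 2.** (i) Let $\mathcal A$ be the linear map $\tilde{\mathbf y}\mapsto(h_t(x_t))_{t\le T}$ defined by (6). Lemma 1 gives $\|\mathcal A\|\le1$ and $|\mathcal A\mathbf m-\mathbf m|^2\le2R^2/\gamma$.

If (6) is driven by independent standard normal responses, then

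$$\mathbb E\|h_{t+1}\|_K^2\le\mathbb E\|h_t\|_K^2-\gamma\,\mathbb Eh_t(x_t)^2+\gamma^2.$$

Summing shows that $\|\mathcal A\|_{HS}^2\le\gamma T$. By (11), the left side of (12) is therefore at most

$$C\big(R^2/\gamma+\gamma\tau^2T+\Lambda^2R^2/\alpha^2+\sigma^2\big).$$

The restrictions on $\sigma$ give $\Lambda\le C\log T$ and $\sigma^2\le\tau^2\le\tau R\sqrt T$. The choice of $\gamma$ now yields (12).

(ii) We give two constructions.

In the first, the noise is Gaussian with variance $\tau^2-\sigma^2\ge\frac34\tau^2$, so (7) holds. Let $k=\lceil R\sqrt T/\tau\rceil$. The inputs cycle through $\min\{k,T\}$ points, at which $f_\rho$ takes independent uniformly random values $\pm R/\sqrt k$. Elsewhere $f_\rho=0$.

Before any round, the current point has been observed at most $T/k$ times. The Kullback–Leibler divergence between its two possible signs is thus at most $8TR^2/(3k^2\tau^2)\le8/3$. By Lemma A3, each round costs at least $cR^2/k$ on average. The total is at least $c\min\{R^2T,\tau R\sqrt T\}$.

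In the second construction, let $\beta=(1-\alpha)/(1+\alpha)$, and let the noise law $P$ put mass $\alpha\beta^{|i|}$ at $iR$ for $i\in\mathbb Z$. It is symmetric and has mass $\alpha$ at zero, so (7) holds. Let $P'$ be its shift by $R$. Under $P'$, the ratio $dP'/dP$ equals $1/\beta$ with probability $(1+\alpha)/2$ and $\beta$ otherwise. Thus

$$\mathbb E_{P'}\frac{dP'}{dP}=\frac{1+3\alpha^2}{1-\alpha^2}\le e^{6\alpha^2}.\tag{24}$$

Put $N=\lfloor\alpha\sqrt T\rfloor$ and $n=\lfloor\log(N/2)/(6\alpha^2)\rfloor$. Then $Nn\le T$, and $n\ge c\alpha^{-2}\log(\alpha^2T)$ when $\alpha^2T$ is large enough. Present each of the points $1,\dots,N$ in a block of $n$ rounds, and the point $0$ in the remaining rounds.

Let $\mathbb P_0$ correspond to $f_\rho=0$ and $\mathbb P_i$ to $f_\rho=R\mathbf 1_{\{i\}}$. By (24) and Markov's inequality, $\Omega_i=\{d\mathbb P_i/d\mathbb P_0\le N\}$ satisfies $\mathbb P_i(\Omega_i)\ge1/2$.

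Let $Y_i$ and $Y_i'$ be the sums of $\hat y_t^2$ and $(\hat y_t-R)^2$ over block $i$. Then $Y_i+Y_i'\ge nR^2/2$, and so

$$\sum_{i=1}^N\mathbb E_0Y_i+\frac1N\sum_{i=1}^N\mathbb E_iY_i'\ge\frac1N\sum_{i=1}^N\mathbb E_i\big[(Y_i+Y_i')\mathbf 1_{\Omega_i}\big]\ge\frac{nR^2}{4}.$$

One of these $N+1$ instances therefore has error at least $nR^2/8$. The larger of the two lower bounds gives (13). □

**Proof of Proposition 1.** Let $f_\rho=R\mathbf 1_{\{0\}}$, $M=\lfloor T/2\rfloor$ and $n=\lceil M^{1/3}\rceil$. We specify $M$ consecutive moves, each lasting one or two rounds. Suppose that a move starts in round $t$.

If $\sup|\chi_t|\le R/(2n)$, take $x_t=0$ and $\epsilon_t=0$. In each of the first $n$ moves of this kind we have $|f_t(0)|\le R/2$, so the squared error is at least $R^2/4$.

Otherwise, choose $a$ with $|\chi_t(a)|>R/(2n)$. Let $x_t=x_{t+1}$ be an unused nonzero point. Let $\epsilon_t$ equal $0,a,-a$ with probabilities $\frac12,\frac14,\frac14$, and let $\epsilon_{t+1}=0$. The expected squared error in round $t+1$ is then at least $R^2/(16n^2)$.

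Any remaining rounds are noiseless. The inputs and noise laws are nonrandom, because the $\chi_t$ are. If at least $n$ moves are of the first kind, the total error is at least $nR^2/4$. If not, every move costs at least $R^2/(16n^2)$, and the total is at least $M^{1/3}R^2/64$. □

**Proof of Theorem 3.** After a change of coordinates, $X^\top X=I$. The rows then satisfy $|x_t|^2\le\mu$, and $|\theta|\le B$.

Assign the rows independently to $L+1$ groups, with probabilities $p_k=1/(2L)$ for $k\le L$ and $p_{L+1}=1/2$. Let $X_k$ be the matrix of group $k$. By Lemma A2, the inequalities $X_k^\top X_k\succeq\frac12p_kI$ all hold except with probability at most $(L+1)Te^{-1/(16L\mu)}$. This is at most $1/2$ when $c$ is small. Redraw the partition until they hold, and condition on it.

Use the kernel $K(x,x')=\langle x,x'\rangle/\mu$ on the set of rows. The function $\langle a,\cdot\rangle$ has norm $\sqrt\mu\,|a|$. Starting from $\theta_0=0$, perform the following steps for $k=1,\dots,L+1$.

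1. Apply Definition 1 to the residuals $y_t-\langle\theta_{k-1},x_t\rangle$ of group $k$, with $R=2B$ and the corresponding $\eta_*$.
2. Let $\theta_k$ be the projection of $\theta_{k-1}+\mathcal A_k\tilde{\mathbf y}$ onto the ball of radius $B$, where $\mathcal A_k=(X_k^\top X_k)^{-1}X_k^\top$.

The noise of group $k$ is independent of $\theta_{k-1}$. Also $\mathcal A_kX_k=I$, $\|\mathcal A_k\|^2\le2/p_k$, $\|\mathcal A_k\|_{HS}^2\le2d/p_k$ and $\Lambda\le CL$. Applying (11) conditionally on $\theta_{k-1}$, we find that $a_k=\mathbb E|\theta_k-\theta|^2$ satisfies

$$a_k\le\frac{C_1}{p_k}\Big(\tau^2d+\frac{L^2\mu}{\alpha^2}a_{k-1}\Big)$$

for an absolute constant $C_1$.

Take $c\le1/(8C_1)$. For $k\le L$ we get $a_k\le2C_1L\tau^2d+a_{k-1}/4$. Since $4^{-L}B^2\le\sigma^2$, it follows that $a_L\le3C_1L\tau^2d+\sigma^2$. The last group gives

$$a_{L+1}\le2C_1\tau^2d+\frac{a_L}{4L}\le C\tau^2d,$$

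so we take $\hat\theta=\theta_{L+1}$.

For the converse, let $n$ rows equal $n^{-1/2}$ and the others zero, and let $\theta\in\{0,B\}$. Use the noise law of (24) with spacing $B/\sqrt n$. By Jensen's inequality, the divergence between the two data distributions is at most $6\alpha^2n\le6$. Lemma A3 completes the proof. □

**Proof of Theorem 4.** Apply Theorem 1 conditionally on the inputs. For a response vector $a$, let $h_t^a$ and $\bar h^a$ be the iterates of (6) driven by $a$ and their tail average. By linearity, $\bar h=\bar h^{\mathbf m}+\bar h^\xi+\bar h^\Delta$.

By the last sentence of Lemma 2, $\Delta_t$ is determined by the first $t$ rounds. So $h_t^\Delta$ is independent of $x_t$. Jensen's inequality and (15) give

$$\mathbb E\|\bar h^\Delta\|_\rho^2\le\frac1n\sum_t\mathbb Eh_t^\Delta(x_t)^2\le\frac{\mathbb E|\Delta|^2}{n}\le\frac{C(\mathbb E\mathcal D+\sigma^2)}{n}.$$

The conditional covariance bound gives $\mathbb E\|\bar h^\xi\|_\rho^2\le196\tau^2\,\mathbb E\|\bar h^\zeta\|_\rho^2$, where $\zeta$ is a standard normal vector independent of the inputs.

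It remains to treat the two cases $(a,f^*)=(\mathbf m,f_\rho)$ and $(a,f^*)=(\zeta,0)$. In each, the elements

$$M_k=L_K(h_k^a-f^*)-(h_k^a(x_k)-a_k)K_{x_k}$$

are martingale differences in $\mathcal H_K$. Unrolling (6) gives

$$\bar h^a-f^*=-\frac1n\sum_{t=n+1}^{2n}(I-\gamma L_K)^{t-1}f^*+\frac1n\sum_{k<2n}\varphi_k(L_K)M_k,$$

where, for $0<u\le1$,

$$0\le\varphi_k(u)=\gamma\sum_{t=\max\{k,n\}+1}^{2n}(1-\gamma u)^{t-1-k}\le\min\Big\{\frac1\lambda,\frac1u\Big\}.$$

Put $\omega_k(x)=\|L_K^{1/2}\varphi_k(L_K)K_x\|_K^2$. The last bound implies

$$\omega_k\le\frac1\lambda=\gamma n,\qquad\int\omega_k\,d\rho_{\mathcal X}=\mathrm{Tr}\big(L_K^2\varphi_k(L_K)^2\big)\le2\mathcal N(\lambda).$$

Recall that $\|h\|_\rho=\|L_K^{1/2}h\|_K$ for $h\in\mathcal H_K$. By orthogonality of martingale differences,

$$\mathbb E\|\bar h^a-f^*\|_\rho^2\le\|(I-\gamma L_K)^nf^*\|_\rho^2+\frac1{n^2}\sum_{k<2n}\mathbb E\big[(h_k^a(x_k)-a_k)^2\omega_k(x_k)\big].\tag{25}$$

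For $a=\mathbf m$, the first term in (25) is at most $(r/e)^{2r}\lambda^{2r}\|g\|_\rho^2$. The second is at most $4\,\mathbb E\mathcal D/n$, by $\omega_k\le\gamma n$ and (16).

For $a=\zeta$, inequality (15) shows that the linear map $\zeta\mapsto h_k^\zeta\in\mathcal H_K$ has norm at most $\sqrt\gamma$. Given the inputs, $h_k^\zeta(x_k)-\zeta_k$ therefore has second moment at most $\gamma+1\le2$. So (25) gives $\mathbb E\|\bar h^\zeta\|_\rho^2\le8\mathcal N(\lambda)/n$.

Finally we bound $\mathbb E\mathcal D$. If $r\ge1/2$, take $f=f_\rho$ in (9), which has norm at most $\|g\|_\rho$. If $r<1/2$, let $f$ be the spectral projection of $f_\rho$ onto the eigenvalues of $L_K$ that are at least $1/T$. Then both $T\|f-f_\rho\|_\rho^2$ and $\|f\|_K^2$ are at most $T^{1-2r}\|g\|_\rho^2$. In either case $\|f\|_K\le R$, and

$$\mathbb E\mathcal D\le\frac{C\Lambda}{\alpha\eta}\|g\|_\rho^2\,T^{1-\min\{2r,1\}}.$$

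Adding the estimates proves (14).

For the stated parameters, $\Lambda=O(\log T)$, so the conditions on $R$, $\eta$ and $\lambda$ hold for large $T$. The last term of (14) is of lower order, because $\min\{2r,1\}>2r/(2r+s)$. □

## Appendix A. Useful Lemmas

We use three known results. Part (i) of the first follows from the Poincaré inequality for the Laplace distribution [26]. Part (ii) is Talagrand's inequality [27] in the form given by Maurey [28].

**Lemma A1.** *Let $W\in\mathbb R^T$ have independent standard Laplace coordinates.*

*(i) If $F$ is $a$-Lipschitz for the Euclidean norm, then $\mathrm{Var}\,F(W)\le4a^2$.*

*(ii) Let $\mathbb B_1,\mathbb B_2$ be the unit balls of $\ell_1$ and $\ell_2$. For every Borel set $A$ of positive probability and every $b>0$,*

$$\mathbb P\big(W\notin A+6\sqrt b\,\mathbb B_2+9b\,\mathbb B_1\big)\le\frac{e^{-b}}{\mathbb P(W\in A)}.$$

The second is the matrix Chernoff bound [29].

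**Lemma A2.** *Let $Y_t$ be independent positive semi-definite $d\times d$ matrices with $\|Y_t\|\le\mu$ and $\sum_t\mathbb EY_t=pI$. Then $\sum_tY_t\succeq\frac p2I$ with probability at least $1-de^{-p/(8\mu)}$.*

The third follows from $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P'\|P)}$; see [30, Lemma 2.6].

**Lemma A3.** *For probability measures $P,P'$, real numbers $a,a'$ and any statistic $\hat a$,*

$$\mathbb E_P(\hat a-a)^2+\mathbb E_{P'}(\hat a-a')^2\ge\tfrac14(a-a')^2e^{-\mathrm{KL}(P'\|P)}.$$

## References

1. Liu, W.; Pokharel, P.P.; Principe, J.C. Correntropy: Properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Process.* **2007**, *55*, 5286–5298.
2. Feng, Y.; Huang, X.; Shi, L.; Yang, Y.; Suykens, J.A.K. Learning with the maximum correntropy criterion induced losses for regression. *J. Mach. Learn. Res.* **2015**, *16*, 993–1034.
3. Wang, B.; Hu, T. Online gradient descent for kernel-based maximum correntropy criterion. *Entropy* **2019**, *21*, 644.
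4. Guo, Z.C.; Christmann, A.; Shi, L. Optimality of robust online learning. *arXiv* **2023**, arXiv:2304.10060.
5. Ying, Y.; Pontil, M. Online gradient descent learning algorithms. *Found. Comput. Math.* **2008**, *8*, 561–596.
6. Cox, D.D. Asymptotics for M-type smoothing splines. *Ann. Stat.* **1983**, *11*, 530–551.
7. Brown, L.D.; Cai, T.T.; Zhou, H.H. Robust nonparametric estimation via wavelet median regression. *Ann. Stat.* **2008**, *36*, 2055–2084.
8. Chen, S.; Koehler, F.; Moitra, A.; Yau, M. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In Proceedings of FOCS, 2021; arXiv:2010.04157.
9. Pesme, S.; Flammarion, N. Online robust regression via SGD on the $\ell_1$ loss. In Proceedings of NeurIPS, 2020.
10. d'Orsi, T.; Novikov, G.; Steurer, D. Consistent regression when oblivious outliers overwhelm. In Proceedings of ICML, 2021; arXiv:2009.14774.
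11. Chen, H.; d'Orsi, T. On the well-spread property and its relation to linear regression. In Proceedings of COLT, 2022.
12. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
13. Feng, Y.; Ying, Y. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. *arXiv* **2018**, arXiv:1803.00183.
14. Chinot, G. Robust learning and complexity dependent bounds for regularized problems. *arXiv* **2019**, arXiv:1902.02238.
15. Wen, H.; Betken, A.; Koolen, W. On the robustness of kernel ridge regression using the Cauchy loss function. *arXiv* **2025**, arXiv:2503.20120.
16. Mollenhauer, M.; Mücke, N.; Meunier, D.; Gretton, A. Regularized least squares learning with heavy-tailed noise is minimax optimal. *arXiv* **2025**, arXiv:2505.14214.
17. Wang, C. On the optimality of random features under general conditions: Misspecified cases and robust learning. *arXiv* **2026**, arXiv:2610.18333.
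18. Cesa-Bianchi, N.; Long, P.M.; Warmuth, M.K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* **1996**, *7*, 604–619.
19. Hassibi, B.; Sayed, A.H.; Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* **1996**, *44*, 267–280.
20. Lepski, O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **1990**, *35*, 454–466.
21. Goldenshluger, A.; Nemirovski, A. On spatially adaptive estimation of nonparametric regression. *Math. Methods Stat.* **1997**, *6*, 135–170.
22. Frikha, N.; Menozzi, S. Concentration bounds for stochastic approximations. *Electron. Commun. Probab.* **2012**, *17*, no. 47.
23. Zhang, Q.; Cutkosky, A. Random scaling and momentum for non-smooth non-convex optimization. In Proceedings of ICML, 2024.
24. Dieuleveut, A.; Bach, F. Nonparametric stochastic approximation with large step-sizes. *Ann. Stat.* **2016**, *44*, 1363–1399.
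25. Mücke, N.; Neu, G.; Rosasco, L. Beating SGD saturation with tail-averaging and minibatching. In Proceedings of NeurIPS, 2019.
26. Bobkov, S.; Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Relat. Fields* **1997**, *107*, 383–400.
27. Talagrand, M. A new isoperimetric inequality and the concentration of measure phenomenon. In *Geometric Aspects of Functional Analysis*; Lecture Notes in Mathematics 1469; Springer: Berlin, Germany, 1991; pp. 94–124.
28. Maurey, B. Some deviation inequalities. *Geom. Funct. Anal.* **1991**, *1*, 188–197.
29. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
30. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
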